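\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Nb}{\bar N}
\newcommand{\OP}{{\rm O}_{\Prob}}
\newcommand{\oP}{{\rm o}_{\Prob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The price of an unknown right-censoring law\\ under informative left censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential lifetime is censored from both sides, and the entry law is the
$\beta$th power of the distribution function of the right-censored lifetime.
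Mansurov, Bozorov and Oltiyev found a closed-form estimator of the scale that is
consistent for every right-censoring law $G$ and falls slightly short of the
parametric bound when $G$ is exponential. We ask whether the shortfall is caused
by the closed form or by the freedom in $G$. We determine the information bound
with $G$ unrestricted and construct a non-iterative estimator that attains it
for every $\beta>0$ and every continuous $G$. The bound has a threshold: as right
censoring disappears, the cost of not knowing $G$ vanishes if and only if
$\beta\le1$. For $\beta>1$, right censoring too rare to appear in the sample acts
as a hidden location parameter, whose cost is explicit in the digamma function.
Against the new bound, the efficiency of the closed-form estimator exceeds
$36/(\pi^2(\pi^2-6))=0.9426\ldots$ on the whole parametric model, and this
constant is sharp. Over all $G$, in contrast, its worst efficiency has the exact
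order $1/(1+\beta)$.
\end{abstract}

\section{Introduction}

A unit in a reliability trial or a cohort study is often first inspected at a
random time $L$ and may be lost from view at a random time $Y$. If $X$ is its
lifetime, the record consists of $Z=\max\{L,\min(X,Y)\}$ and the indicators
$\delta^{(0)},\delta^{(1)},\delta^{(2)}$ of the events $Z=L$, $Z=X$, $Z=Y$. Let
$X,Y,L$ be independent with distribution functions (dfs) $F,G,K$, let $N$ be the
df of $\min(X,Y)$, and suppose that $F(t)=1-e^{-t/\alpha}$. The two-sided
informative model of \citet{Ab94}, which extends that of \citet{KG76}, makes two
assumptions:
\begin{equation}\label{eq:model}
K=N^{\beta},\qquad 1-G=(1-F)^{\theta}.
\end{equation}

For this model \citet{MBO26} proposed the closed-form estimator
\begin{equation}\label{eq:alphan}
\alpha_n=\frac{1}{n\,p_n^{(1)}}\sum_{i=1}^{n}Z_{(i)}
\Bigl[1-(1-\lambda_n)\Bigl(\frac in\Bigr)^{-\lambda_n}\Bigr],
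\end{equation}
where $p_n^{(j)}$ is the sample mean of $\delta^{(j)}$ and
$\lambda_n=1-p_n^{(0)}$. Two of their findings motivate the present work. In five
designs $(\beta,\theta)$ the variance of $\alpha_n$ lies $0.6$--$1.4\%$ above the
parametric bound, a gap they interpret as the cost of the closed form. They also
prove that $\alpha_n$ stays consistent when the second assumption in
\eqref{eq:model} is dropped. The second finding suggests another explanation of
the first, since an estimator that works for every $G$ may be unable to reach a
bound that presupposes the form of $G$. \emph{What, then, does the freedom in $G$
cost?}

Without left censoring it costs nothing. The likelihood factorizes, and the
total-time-on-test estimator \citep{ES53} is efficient whether or not $G$ is
known. A left-censored unit, however, contributes the factor $1-(1-F)(1-G)$, and
$G$ no longer drops out. To our knowledge the resulting information bound has not
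been found. \citet{MBO26} give a limit law only under both assumptions in
\eqref{eq:model}. \citet{PR06} study product-limit estimation in the same
observation scheme with all three laws nonparametric. \citet{GHW26} obtain
efficiency bounds under a proportionality restriction with censoring from the
right only, and \citet{TZ26} compare closed-form estimators with maximum
likelihood inside parametric models.

We use several known ideas. Under $K=N^\beta$ the data resemble right-censored
data with missing failure indicators, for which \citet{LM98} obtained efficiency
by grouping the observations. We group in the same spirit and combine a growing
number of estimating equations, as in \citet{Ch87}. Scores are written through
the hazard isometry of \citet{RW88} and \citet{EJ90}. Finally, under
\eqref{eq:model} the variable $Z$ has the generalized exponential law with shape
$1+\beta$, whose location parameter is known to be regular when the shape exceeds
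two \citep{Sm85,GK99}. The model has no location parameter, but we shall see that
an unknown $G$ creates one.

Our results are as follows.
\begin{enumerate}[(i)]
\item We find the information bound for $\alpha$ when only $K=N^\beta$ is assumed
(Theorem~\ref{th:bound}). A blockwise version of \eqref{eq:alphan}, computed from
one linear system, attains it for every $\beta>0$ and every continuous $G$
(Theorem~\ref{th:eff}).
\item As $\theta\downarrow0$, the cost of not knowing $G$ tends to zero for
$\beta\le1$ and to an explicit positive limit for $\beta>1$
(Theorem~\ref{th:threshold}).
\item For $\theta>0$ the cost is always positive. It accounts for at least the
fraction $(1+\beta)\theta/(1+(1+\beta)\theta)$ of the gap between the variance of
$\alpha_n$ and the parametric bound (Theorem~\ref{th:share}).
\item Relative to the new bound, the infimum of the efficiency of $\alpha_n$ over
the model \eqref{eq:model} is $36/(\pi^2(\pi^2-6))$ (Theorem~\ref{th:HL}). Its
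infimum over all $G$ lies between $0.15/(1+\beta)$ and $1/(1+\beta)$
(Theorem~\ref{th:worst}), so the gain from the estimator in (i) is unbounded.
\end{enumerate}

Section~\ref{sec:model} describes the model and the operators attached to it.
Section~\ref{sec:est} derives the bound and the efficient estimator.
Section~\ref{sec:price} evaluates the cost under \eqref{eq:model}, and
Section~\ref{sec:worst} treats general $G$. Sections~\ref{sec:disc}
and~\ref{sec:concl} discuss and summarize the results.

\section{The model with an arbitrary right-censoring law}\label{sec:model}

\subsection{Representation of the observed data}

Let $\mathcal P$ be the model in which $\alpha,\beta>0$ are unknown,
$K=N^\beta$, and $G$ is any continuous df with $G(0)=0$. We allow $Y=\infty$, so
the case $G\equiv0$, written $\theta=0$, is included. Put
\[
a=1+\beta,\qquad\lambda=1/a,\qquad \xi=1-\delta^{(0)},\qquad\delta=\delta^{(1)} .
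\]
The df of $Z$ is $H=N^a$. The cumulative hazard $y=t/\alpha+\Lambda_G(t)$ of $N$,
where $\Lambda_G=-\log(1-G)$, maps $\{t\ge0:G(t)<1\}$ bijectively onto
$[0,\infty)$, and its inverse is $\alpha$-Lipschitz. Hence
\[
dt=\alpha\,m\,dy,\qquad d\Lambda_G=(1-m)\,dy
\]
for a measurable function $m$ with $0\le m\le1$. Every $m$ with $0<m\le1$ arises
from some $G$. Under \eqref{eq:model}, $m\equiv1/(1+\theta)$.

We regard all functions of time as functions of $u=H(t)\in(0,1)$. Thus
\[
N=u^\lambda,\qquad \Nb=1-u^\lambda,\qquad y=-\log\Nb,\qquad
dy=\frac{\lambda\,du}{w},\qquad w=K\Nb=u^{1-\lambda}-u .
\]
A prime denotes $d/du$ and a dot denotes $d/dy$. We write $\int f=\int_0^1f\,du$
and $M=\int m$, and use the norm and inner product of $L^2(0,1)$. Inside a random
variable, functions are evaluated at $U=H(Z)$.

\begin{lemma}\label{lem:repr}
In $\mathcal P$, the variable $U$ is uniform, $\xi$ is Bernoulli$(\lambda)$ and
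independent of $U$, and $\Prob(\delta=1\mid U,\xi=1)=m(U)$. Moreover,
\begin{equation}\label{eq:occ}
\Prob(\delta=1,\,Z\in dt)=\alpha^{-1}\bigl(H^{1-\lambda}-H\bigr)(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The subdistributions of $Z$ on the three censoring patterns are
$N\,dK=(1-\lambda)\,du$, $K\Nb\,dt/\alpha=\lambda m\,du$ and
$K\Nb\,d\Lambda_G=\lambda(1-m)\,du$.
\end{proof}

This law of $(U,\xi,\delta)$ makes sense for every measurable $m$ with values in
$[0,1]$ and $M>0$. We call such $m$ \emph{admissible}.

\subsection{An averaging operator}

Define an operator $R$ and its adjoint by
\[
Rg(u)=\frac\lambda u\int_0^u\frac{g(x)}{\Nb(x)}\,dx,\qquad
R^*q(u)=\frac{\lambda}{\Nb(u)}\int_u^1\frac{q(x)}x\,dx,
\]
and put
\[
D=\mathrm{Id}-R,\qquad Bg=D^*Dg+\beta\ip{Dg}{1}\,D^*1 .
\]
Since $\Nb(x)\ge\lambda(1-x)$, the kernel of $R$ is at most $1/u+1/(1-x)$, so $R$
is bounded by Hardy's inequality. The logarithmic derivative of the kernel in
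$\lambda$ lies in $[0,1/\lambda]$. Therefore $R$ and $B$ are locally Lipschitz in
$\lambda$ in operator norm. We also need the operator
$Sq(u)=q(u)-\int_u^1q(x)\,dx/x$, which maps $L^2(0,1)$ isometrically onto the
functions of mean zero \citep{RW88,EJ90}.

\begin{lemma}\label{lem:op}
\begin{enumerate}[(a)]
\item $\|Dg\|^2=\|g\|^2-\beta\int\Nb(Rg)^2$ and
$\|D^*q\|^2=\|q\|^2-\beta\int\Nb(R^*q)^2$.
\item $0\le B\le\mathrm{Id}$.
\item For bounded $g$,
\[
SDg(u)=g(u)-\int g-\int_0^1 g(x)\frac{w'(x)}{w(x)}\bigl[\ind(u\le x)-x\bigr]dx .
\]
\item If $g$ is constant on each interval $A_j=((j-1)/r,j/r]$, $1\le j\le r$, then
$\|g\|^2\le40\,r\,\ip g{Bg}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiation verifies that
\begin{equation}\label{eq:prim}
\int_u^1\frac{1+\beta\Nb(x)}{x^2}\,dx=\frac{a\Nb(u)}u,\qquad
\int_0^u\frac{1+\beta\Nb(x)}{\Nb(x)^2}\,dx=\frac{au}{\Nb(u)} .
\end{equation}
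It follows that $R+R^*$, $R^*(1+\beta\Nb)R$ and $R(1+\beta\Nb)R^*$ have the same
symmetric kernel, equal to $\lambda/(u\Nb(x))$ for $x<u$. Now expand the squares.

(b) Since $R^*N=1$, we have $\ip{Dg}1=-\int\Nb Rg$. Apply (a) and the
Cauchy--Schwarz inequality.

(c) Both sides have mean zero. After $g$ is subtracted, both are locally
absolutely continuous with derivative $g\,(1-\lambda/\Nb)/u=gw'/w$.

(d) The function $wRg$ vanishes at $u=1$ and has derivative $\lambda Dg/N$. Hence
\[
|Rg(u)|\le\frac1{u(1-u)}\int_u^1|Dg|\le\frac{\|Dg\|}u+\frac1{1-u}\int_u^1|Dg| .
\]
By Hardy's inequality, the norm of $g=Dg+Rg$ on $(1/(2r),1)$ is at most
$(3+\sqrt{2r})\|Dg\|$. That interval carries at least half of $\|g\|^2$, and
$2(3+\sqrt{2r})^2\le40r$.
\end{proof}

\section{Efficient estimation of the exponential scale}\label{sec:est}

\subsection{The information bound}

For a weight function $c\in L^2(0,1)$ put
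\[
\phi_c=a\,\xi(\delta-m)\,c+a(\xi-\lambda)\ip{D(cm)}1+SD(cm).
\]
By Lemma~\ref{lem:repr} the three terms are centred and orthogonal, so
\[
Q_m(c):=\Ex\phi_c^2=a\int c^2m(1-m)+\ip{cm}{B(cm)} .
\]
Let $\mathcal L_m(c)=2\int cm-Q_m(c)$ and define
\begin{equation}\label{eq:I}
I(m)=\sup_c\mathcal L_m(c),\qquad
v_*(m)=\frac1{I(m)}=\inf_{\int cm\ne0}\frac{Q_m(c)}{(\int cm)^2}.
\end{equation}
A second formula for $I(m)$ will involve the quadratic form
\[
\mathcal E(\eta)=\int\dot\eta^2+\beta\int\eta^2\frac{\Nb}{N^2}
-a\beta\Bigl(\int\eta\frac{\Nb}N\Bigr)^2 .
\]

\begin{theorem}\label{th:bound}
\begin{enumerate}[(a)]
\item At every point of $\mathcal P$ the efficient information for $\log\alpha$
is $I(m)\in(0,\infty)$. For every regular estimator $T_n$, the limit law of
$\sqrt n(T_n/\alpha-1)$ has $N(0,v_*(m))$ as a convolution factor. For every
estimator, the local asymptotic minimax quadratic risk of $\sqrt n(T_n/\alpha-1)$
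is at least $v_*(m)$.
\item For every admissible $m$,
\begin{equation}\label{eq:dual}
I(m)=\inf_{b,\chi}\Bigl\{\lambda\int(1-b)^2m(1-m)+\mathcal E(\eta)\Bigr\},
\qquad \eta=\chi+\int_0^y\bigl[m+b(1-m)\bigr]dy .
\end{equation}
Here $b$ ranges over bounded measurable functions, and $\chi$ ranges over
$\mathbb R$ if $\beta>1$, while $\chi=0$ if $\beta\le1$.
\item $I(m)$ is continuous under $L^1$ convergence of admissible $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: paths and scores.} Fix real $s,\tau$, a bounded $b$ and
$\chi\ge0$, with $\chi=0$ if $\beta\le1$. For small $\varepsilon>0$ take the
point of $\mathcal P$ given by
\begin{equation}\label{eq:path}
\alpha_\varepsilon=\frac\alpha{1+\varepsilon s},\qquad
\beta_\varepsilon=\beta+\varepsilon a\tau,\qquad
d\Lambda_{G_\varepsilon}=(1+\varepsilon b)\,d\Lambda_G+\chi\,\ind(y\le\varepsilon)\,dy,
\end{equation}
where $y$ is the unperturbed coordinate. Put $h=sm+b(1-m)$ and
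$\eta=\chi+\int_0^yh\,dy$. For $y>\varepsilon$, and for all $y$ if $\chi=0$, the
three subdensities of $y(Z)$ are
\[
(1-e^{-y-\varepsilon\eta})^{\beta_\varepsilon}e^{-y-\varepsilon\eta}\times
\bigl\{\beta_\varepsilon(1+\varepsilon h),\ \ m(1+\varepsilon s),\ \
(1-m)(1+\varepsilon b)\bigr\}.
\]
In that range, $y/2\le y+\varepsilon'\eta\le Cy$ for
$0\le\varepsilon'\le\varepsilon$. The squared derivatives in $\varepsilon'$ of the
square roots of these expressions are therefore bounded by
\[
C\bigl(1+y+|\log N|+\chi/N\bigr)^2N^{\beta'}e^{-y/2},
\]
where $\beta'<\beta$ can be taken arbitrarily close to $\beta$. This bound is
integrable in $y$, because $\chi>0$ only when $\beta>1$. When $\chi>0$, the
omitted set $\{y\le\varepsilon\}$ has probability
${\rm O}(\varepsilon^{1+\beta'})={\rm o}(\varepsilon^2)$ under both laws. By
dominated convergence the path is differentiable in quadratic mean, with score
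\[
\ell=s\delta^{(1)}+b\delta^{(2)}+(h+a\tau/\beta)\delta^{(0)}+\tau\log U
+\eta(\beta\Nb/N-1).
\]

Put $q=h-\eta/N\in L^2(0,1)$. Then
\begin{equation}\label{eq:qeta}
\int_u^1\frac{q(x)}x\,dx=-a\eta\frac{\Nb}N,
\end{equation}
since both sides vanish at $u=1$ and have the same derivative. Thus
$R^*q=-\eta/N$, $D^*q=h$, and
\begin{equation}\label{eq:score}
\ell=\xi(\delta-m)f-\frac{\tau}{1-\lambda}(\xi-\lambda)+S(q+\tau)
\end{equation}
with $f=s-b$. These scores form a convex cone.

Let $\mathcal H$ be the Hilbert space of all variables \eqref{eq:score} with
$\tau\in\mathbb R$, $q\in L^2(0,1)$ and $\int f^2m(1-m)<\infty$. It contains
every $\phi_c$, and for $\ell\in\mathcal H$,
\begin{equation}\label{eq:pair}
\Ex\,\phi_c\ell=\int cm\,\bigl[(1-m)f+D^*q\bigr].
\end{equation}
For the score of \eqref{eq:path} the square bracket equals $s$.

\emph{Step 2: the nuisance tangent space.} Let $\mathcal T$ be the closed linear
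span of the scores with $s=0$. By \eqref{eq:pair} it is orthogonal to every
$\phi_c$. We prove the converse: an element $\ell\in\mathcal H$ that is orthogonal
to every $\phi_c$ belongs to $\mathcal T$.

For such an $\ell$ define $\eta=-NR^*q$. Then $\dot\eta=D^*q$, and \eqref{eq:pair}
gives $\dot\eta=-(1-m)f$ on $\{m>0\}$. In particular, $\dot\eta=0$ on $\{m=1\}$.
By Lemma~\ref{lem:op}(a), with $0/0=0$,
\[
\|\eta\|_m^2:=\int\frac{\dot\eta^2}{1-m}+\beta\int\eta^2\frac{\Nb}{N^2}
=\|q\|^2+\int f^2m(1-m)<\infty .
\]
The same identity applies to differences of such elements, and $\tau$ can be
matched exactly. It is therefore enough to approximate $\eta$ in $\|\cdot\|_m$ by
functions $\chi+\int_0^yb(1-m)\,dy$, with $b$ and $\chi$ as in part (b).

Each of the following modifications converges in $\|\cdot\|_m$ as $k\to\infty$,
by dominated convergence. First truncate $\eta$ at $\pm k$, so that we may assume
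it bounded. Next hold it constant for $y\ge k$. Near the origin there are two
cases.
\begin{itemize}
\item If $\beta>1$, the weight $\Nb/N^2\sim u^{-2\lambda}$ is integrable, and we
hold $\eta$ constant for $y\le1/k$.
\item If $\beta\le1$, the weight is not integrable, so
$\liminf_{y\downarrow0}|\eta|=0$. We replace $\eta$ by
$\operatorname{sgn}(\eta)(|\eta|-1/k)_+$, whose zeros accumulate at the origin.
We then set this function to zero to the left of a zero lying in $(0,1/k')$, and
let $k'\to\infty$.
\end{itemize}
Now $\dot\eta$ has compact support in $0<y<\infty$, and $\eta$ equals a permitted
constant $\chi$ near the origin. Finally truncate $b=\dot\eta/(1-m)$ at $\pm k$.
The resulting functions agree with $\eta$ near the origin, and converge to it
uniformly and in $\|\cdot\|_m$. Hence $\mathcal H\ominus\mathcal T$ is the
closure of $\{\phi_c\}$.

\emph{Step 3: projection.} Let $\ell^*$ be the projection on
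$\mathcal H\ominus\mathcal T$ of a score with $s=1$. By \eqref{eq:pair},
$\Ex\phi_c\ell^*=\int cm$, so
\begin{equation}\label{eq:dist}
\Ex(\phi_c-\ell^*)^2=\Ex\ell^{*2}-\mathcal L_m(c).
\end{equation}
The infimum of the left side is zero, so $I(m)=\Ex\ell^{*2}$. This is positive
because $\Ex\phi_1\ell^*=M$. Every score satisfies $\Ex\ell\ell^*=sI(m)$, and the
derivative of $\log\alpha_\varepsilon$ is $-s$. Thus $-\ell^*/I(m)$ is the
efficient influence function of $\log\alpha$. For a differentiable parameter and
a convex cone of scores, the convolution and minimax bounds hold with the
variance of this function \citep[Theorems~25.20 and~25.21]{vdV98}. This proves
(a).

The Hilbert space argument applies to every admissible $m$. It shows that $I(m)$
is the infimum of
\[
\Ex\ell^2=\lambda\int(1-b)^2m(1-m)+\frac{\lambda\tau^2}{1-\lambda}+\|q+\tau\|^2
\]
over $s=1$, all $\tau$, and $b,\chi$ as in (b). Minimization over $\tau$ turns the
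last two terms into $\|q\|^2-(1-\lambda)(\int q)^2$. Integrating \eqref{eq:qeta}
gives $\int q=-a\int\eta\Nb/N$, so by Lemma~\ref{lem:op}(a) this expression is
$\mathcal E(\eta)$. This proves (b).

Finally, \eqref{eq:I} is a supremum and \eqref{eq:dual} an infimum of functionals
that are continuous in $m$ by dominated convergence. Hence $I$ is both lower and
upper semicontinuous.
\end{proof}

\subsection{Asymptotic properties of the closed-form estimator}

Identity \eqref{eq:occ} gives an estimating equation on each interval. Let $\Pn$
be the empirical measure, and let $H_n$ and $\Gamma_n$ be the empirical dfs of the
$Z_i$ and the $U_i$. For an interval $A\subset(0,1]$ put
\[
\widehat m(A)=\frac{\Pn\delta\ind_A}{\Pn\xi\ind_A},\qquad
p_n(A)=\lambda_n\widehat m(A)\,\Pn\ind_A,\qquad
e_n(A)=\int_{\{H(t)\in A\}}\bigl(H_n^{1-\lambda_n}-H_n\bigr)dt,
\]
and $\Psi_n(A)=a[p_n(A)-e_n(A)/\alpha]$. Let $m_A$ be the mean of $m$ over $A$, and
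\[
\varphi_A=\phi_{\ind_A}+a(\xi-\lambda)(m-m_A)\ind_A .
\]
The second term is orthogonal to $\mathcal H$. By Lemma~\ref{lem:op}(c),
\begin{equation}\label{eq:Pnphi}
\Pn\varphi_A=(\Pn-\Prob)\bigl[(a\delta-am_A\xi+m_A)\ind_A\bigr]
+a(\lambda_n-\lambda)\int_Am\,D^*1-\int_Am\frac{w'}w(\Gamma_n-u).
\end{equation}
Since $|w'/w|\le C/(u(1-u))$, this is $\OP(n^{-1/2})$ uniformly in $A$.

\begin{lemma}\label{lem:lin}
Let $1\le r={\rm o}(\sqrt n)$. Uniformly over intervals of length at least
$1/(2r)$,
\[
\Psi_n(A)=\Pn\varphi_A+\OP\bigl((r+\log n)/n\bigr).
\]
Moreover, $p_n^{(1)}\alpha_n=e_n((0,1])+\OP(n^{-1}\log n)$.
\end{lemma}

\begin{proof}
We have
\[
p_n(A)=m_A\lambda_n\Pn\ind_A
+\Pn\bigl[\xi(\delta-m_A)\ind_A\bigr]\,\frac{\lambda_n\Pn\ind_A}{\Pn\xi\ind_A}.
\]
Empirical probabilities of intervals have errors $\OP(n^{-1/2})$ uniformly, so
the last ratio is $1+\OP(rn^{-1/2})$. Consequently
\begin{equation}\label{eq:plin}
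ap_n(A)=\bigl[1+a(\lambda_n-\lambda)\bigr]\int_Am
+(\Pn-\Prob)\bigl[(a\delta-am_A\xi+m_A)\ind_A\bigr]+\OP(r/n).
\end{equation}

Next write $w_l(u)=u^{1-l}-u$, so that
$ae_n(A)/\alpha=\int_Aw_{\lambda_n}(\Gamma_n)\,m/w$. As in \citet{MBO26}, we
expand in the empirical df. Put
\[
\rho_n=w_{\lambda_n}(\Gamma_n)-w-w'(\Gamma_n-u)+(\lambda_n-\lambda)u^{1-\lambda}\log u .
\]
Since $u^{1-\lambda}\log u/w=-aR^*1$ and $m\le1$, the first assertion follows from
\eqref{eq:Pnphi} and \eqref{eq:plin} once we show that
$\int|\rho_n|/w=\OP(n^{-1}\log n)$.

For large $C$ the following hold with probability arbitrarily close to one
\citep[Chapter~10]{SW86}:
\[
C^{-1}\le nU_{(1)}\le C,\qquad|\lambda_n-\lambda|\le Cn^{-1/2},\qquad
C^{-1}\le\Gamma_n(u)/u\le C\quad(u\ge U_{(1)}).
\]
Work on this event. For $u<U_{(1)}$ we have $|\rho_n|/w\le C'(1+|\log u|)$, which
contributes ${\rm O}(n^{-1}\log n)$. For $u\ge U_{(1)}$ the factors
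$u^{\pm(\lambda_n-\lambda)}$ are bounded. Taylor's formula, first in $\Gamma_n$
and then in $\lambda_n$, gives
\[
\frac{|\rho_n|}w\le\frac{C'}{1-u}\Bigl[\frac{(\Gamma_n-u)^2}{u^2}
+\frac{(1+|\log u|)\,|\Gamma_n-u|}{u\sqrt n}+\frac{\log^2u}n\Bigr].
\]
Since $\Ex(\Gamma_n-u)^2=u(1-u)/n$, the integral of the right side over
$(1/(Cn),1)$ has mean ${\rm O}(n^{-1}\log n)$.

Finally, summation by parts gives
$p_n^{(1)}\alpha_n=\int_0^\infty\widetilde w(H_n)\,dt$, where
\[
\widetilde w(k/n)=\frac1n\sum_{i>k}\bigl[1-(1-\lambda_n)(i/n)^{-\lambda_n}\bigr].
\]
This is a Riemann sum, with increasing integrand, for $w_{\lambda_n}(k/n)$. Hence
$0\le\widetilde w(x)-w_{\lambda_n}(x)\le n^{-1}x^{-\lambda_n}(1-x)$ for $x=k/n>0$,
and $0\le\widetilde w(0)\le n^{\lambda_n-1}$. On the event above, the
discretization error is therefore at most
\[
C'n^{\lambda-1}U_{(1)}^\lambda
+\frac{C'}n\int_{1/(Cn)}^1\frac{1-\Gamma_n}{u(1-u)}\,du=\OP(n^{-1}\log n).\qedhere
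\]
\end{proof}

\begin{proposition}\label{prop:clt}
At every point of $\mathcal P$,
$\sqrt n(\alpha_n/\alpha-1)\xrightarrow{d}N(0,v(m))$, where
\begin{equation}\label{eq:v}
v(m)=\frac{Q_m(1)+\beta\int(m-M)^2}{M^2}\le\frac aM-\beta .
\end{equation}
\end{proposition}

\begin{proof}
Take $A=(0,1]$, for which $p_n(A)=p_n^{(1)}\to\lambda M$. Lemma~\ref{lem:lin} gives
$\alpha_n/\alpha-1=-\Pn\varphi_A/M+\oP(n^{-1/2})$. The inequality follows from
$B\le\mathrm{Id}$.
\end{proof}

By \eqref{eq:pair} and Le Cam's third lemma, $\alpha_n$ is regular in
$\mathcal P$. Its efficiency in this model is $v_*(m)/v(m)$.

\begin{remark}
Paths other than \eqref{eq:path} add nothing to the tangent space. Along any path
in $\mathcal P$ that is differentiable in quadratic mean, $\xi$ and $Z$ remain
independent, so the score $\ell$ lies in $\mathcal H$. Integrate \eqref{eq:occ}
over an interval $A$ away from $0$ and $1$, and differentiate along the path. This
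gives $\Ex\phi_{\ind_A}\ell=s\int_Am$, where $-s$ is the derivative of
$\log\alpha$. By Step~2 of the proof of Theorem~\ref{th:bound},
$\ell-s\ell^*\in\mathcal T$.
\end{remark}

\subsection{A blockwise estimator that attains the bound}

Divide the ordered sample into $r$ blocks, the $j$th containing the ranks
$k_{j-1}+1,\dots,k_j$, where $k_j=\lceil nj/r\rceil$. Among the units of block $j$
that are not left-censored, let $\widehat m_j$ be the proportion observed
completely (zero if there are none). With $Z_{(0)}=0$, put
\[
p_{n,j}=\lambda_n\widehat m_j\frac{k_j-k_{j-1}}n,\qquad
e_{n,j}=\sum_{i=k_{j-1}}^{k_j-1}
\Bigl[\Bigl(\frac in\Bigr)^{1-\lambda_n}-\frac in\Bigr]\bigl(Z_{(i+1)}-Z_{(i)}\bigr).
\]
The numbers $B_{jk}(\lambda)=r\ip{\ind_{A_j}}{B\ind_{A_k}}$, with $A_j$ as in
Lemma~\ref{lem:op}(d), depend only on $\lambda$ and $r$. Solve the linear system
\begin{equation}\label{eq:system}
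\lambda_n^{-1}(1-\widehat m_j)\,\widehat c_j
+\sum_{k=1}^rB_{jk}(\lambda_n)\,\widehat m_k\widehat c_k=1,\qquad j=1,\dots,r,
\end{equation}
and define
\begin{equation}\label{eq:hat}
\widehat\alpha_n=\frac{\sum_j\widehat c_j\,e_{n,j}}{\sum_j\widehat c_j\,p_{n,j}},
\qquad \widehat I_n=\frac1r\sum_j\widehat c_j\widehat m_j .
\end{equation}
For $r=1$ this is $\alpha_n$ up to $\OP(n^{-1}\log n)$.

\begin{theorem}\label{th:eff}
The system \eqref{eq:system} has a unique solution whenever $\lambda_n>0$. If
$r\to\infty$ and $r={\rm O}(n^{1/9})$, then at every point of $\mathcal P$,
\[
\widehat\alpha_n/\alpha-1=-\Pn\ell^*/I(m)+\oP(n^{-1/2}),\qquad
\widehat I_n\xrightarrow{\Prob}I(m).
\]
In particular, $\widehat\alpha_n$ is regular and
$\sqrt n(\widehat\alpha_n/\alpha-1)\xrightarrow{d}N(0,v_*(m))$.
\end{theorem}

\begin{proof}
Identify vectors with step functions on the intervals $A_j$. Let $\Pi$ be the
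orthogonal projection on these functions, and put $\bar m=\Pi m$.

\emph{Step 1: the weights.} For a step function $\mu$ with values in $[0,1]$,
define $W_\mu c=a(1-\mu)c+\Pi B(\mu c)$. Suppose that $W_\mu c=f$, and put
$g=\mu c$. Taking the inner product with $g$ gives $\ip g{Bg}\le\ip fg$, so
$\|g\|\le40r\|f\|$ by Lemma~\ref{lem:op}(d). Also $\|(1-\mu)c\|\le\|f\|+\|g\|$.
Hence $\|W_\mu^{-1}\|\le81r$ for all $\mu$ and all $\lambda\in(0,1]$, which proves
the first claim.

Let $c_n=W_{\bar m}^{-1}1$. This deterministic function maximizes the concave
quadratic $\mathcal L_{\bar m}$ over step functions, and
$\mathcal L_{\bar m}(c_n)=\int c_n\bar m$. The blocks correspond to intervals
$\widehat A_j$ whose interior endpoints are $U_{(k_j)}=j/r+\OP(n^{-1/2})$,
uniformly in $j$. Therefore $\max_j|\widehat m_j-m_{A_j}|=\OP(rn^{-1/2})$, and the
matrix of \eqref{eq:system} differs from $W_{\bar m}$ by $\OP(rn^{-1/2})$ in norm.
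It follows that
\begin{equation}\label{eq:chat}
\|c_n\|+\|\widehat c\|={\rm O}(r),\qquad\|\widehat c-c_n\|=\OP(r^3n^{-1/2}).
\end{equation}

\emph{Step 2: linearization.} Replace $\widehat A_j$ by $A_j$ in \eqref{eq:Pnphi}.
The changes in $m_A$ and in the two integrals contribute $\OP(r/n)$. The
remaining change consists of increments of $\Pn-\Prob$, for each censoring
pattern, over intervals of length $\OP(n^{-1/2})$. These are uniformly
$\OP(n^{-3/4}\log n)$, by Bernstein's inequality on a grid of mesh $1/n$ and
monotonicity between grid points.

Write $\varphi_c=\sum_jc_j\varphi_{A_j}$ and note that $\sum_j|c_j|\le r\|c\|$.
Lemma~\ref{lem:lin} and \eqref{eq:chat} now give
\begin{equation}\label{eq:sumlin}
\sum_j\widehat c_j\Psi_n(\widehat A_j)
=\Pn\varphi_{c_n}+\OP\bigl(r^4n^{-1}+r^2n^{-3/4}\log n\bigr)
=\Pn\varphi_{c_n}+\oP(n^{-1/2}).
\end{equation}

\emph{Step 3: convergence to the efficient score.} For a step function $c$,
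\[
\Ex\varphi_c^2=Q_m(c)+\beta\int c^2(m-\bar m)^2\le2Q_{\bar m}(c).
\]
The inequality follows from
$\ip{cm}{B(cm)}\le2\ip{c\bar m}{B(c\bar m)}+2\int c^2(m-\bar m)^2$ and
$\int c^2[m(1-m)+(m-\bar m)^2]=\int c^2\bar m(1-\bar m)$.

Fix $\varepsilon>0$ and choose $c$ continuous on $[0,1]$ with
$\mathcal L_m(c)>I(m)-\varepsilon$. Then $\Pi c\to c$ uniformly and $\bar m\to m$
in $L^2$. By the maximizing property of $c_n$ and Theorem~\ref{th:bound}(c),
\[
Q_{\bar m}(c_n-\Pi c)=\mathcal L_{\bar m}(c_n)-\mathcal L_{\bar m}(\Pi c)
\le I(\bar m)-\mathcal L_{\bar m}(\Pi c)\le\varepsilon+{\rm o}(1).
\]
Also $\varphi_{\Pi c}\to\phi_c$ in $L^2$, and $\Ex(\phi_c-\ell^*)^2<\varepsilon$ by
\eqref{eq:dist}. Since $\varepsilon$ is arbitrary, $\varphi_{c_n}\to\ell^*$ in
$L^2$ and $\int c_n\bar m\to I(m)$.

By \eqref{eq:chat}, $\widehat I_n\to I(m)$ and
$\sum_j\widehat c_jp_{n,j}\to\lambda I(m)$ in probability. The theorem follows from
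\eqref{eq:sumlin} and the identity
$\widehat\alpha_n/\alpha-1=-\lambda\sum_j\widehat c_j\Psi_n(\widehat A_j)\big/
\sum_j\widehat c_jp_{n,j}$.
\end{proof}

\section{The price of leaving the right-censoring law free}\label{sec:price}

In this section the true law satisfies \eqref{eq:model} with $\theta\ge0$. We
compare three functions of $(\beta,\theta)$, all normalized by $\alpha^2$: the
parametric bound $v_{\rm P}$, the bound $v_*$ of the model $\mathcal P$, and the
variance $v$ of $\alpha_n$. At $\theta=0$, $v_{\rm P}$ is the bound when right
censoring is known to be absent.

\subsection{A threshold at $\beta=1$}

Let $\psi$ be the digamma function, and put $\omega=\psi(a)-\psi(1)$ and
\[
J=\frac\beta a+a\,\frac{\psi'(2)-\psi'(a)}{\beta-1},\qquad
\Omega=\frac{(a\omega-2\beta)^2}{\beta(\beta^2-1)} .
\]
At $\beta=1$ these are defined by continuity: $J=\frac12-2\psi''(2)$ and
$\Omega=0$.

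\begin{theorem}\label{th:threshold}
For all $\beta>0$ and $\theta\ge0$, we have $v_{\rm P}=a\theta+(J+\Omega)^{-1}$.
Moreover,
\[
\lim_{\theta\downarrow0}v_*(\beta,\theta)=v_*(\beta,0)=
\begin{cases}(J+\Omega)^{-1},&\beta\le1,\\ J^{-1},&\beta>1,\end{cases}
\]
and $\Omega>0$ for $\beta>1$. Thus $v_*(\beta,0)=v_{\rm P}(\beta,0)$ if and only if
$\beta\le1$.
\end{theorem}

\begin{proof}
The parametric scores are those with $b$ constant and $\chi=0$. For $s=1$ and
$\theta>0$ they give $\eta=hy$ with an arbitrary constant $h$, and the expression
in \eqref{eq:dual} becomes $\lambda(1-h)^2/\theta+h^2\mathcal E(y)$. Its minimum is
$1/(a\theta+1/\mathcal E(y))$. For $\theta=0$ we have $m\equiv1$ and $\eta=y$, so
the same formula holds.

For $m\equiv1$, formula \eqref{eq:dual} gives $I=\mathcal E(y)$ if $\beta\le1$ and
$I=\min_\chi\mathcal E(y+\chi)$ if $\beta>1$. The limit in $\theta$ follows from
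Theorem~\ref{th:bound}(c). It remains to evaluate these quantities.

Under $du$ the function $N$ has density $az^{\beta}$ on $(0,1)$. With
$\omega_1(x)=\psi(1+x)-\psi(1)$ and $\omega_2(x)=\psi'(1)-\psi'(1+x)$, the beta
integral gives, for $x>-1$, $x\ne0$,
\[
-\int_0^1z^{x-1}\log(1-z)\,dz=\frac{\omega_1(x)}x,\qquad
\int_0^1z^{x-1}\log^2(1-z)\,dz=\frac{\omega_1^2(x)+\omega_2(x)}x .
\]
Using the recurrences for $\psi$ and $\psi'$, we find for $\beta\ne1$ that
\[
\int y\frac{\Nb}N=\frac\omega\beta-\lambda,\qquad
\beta\int y^2\frac{\Nb}{N^2}=\frac{a\,[\omega^2+\omega_2(\beta)-2\omega]}{\beta-1}.
\]
Substitution gives $\mathcal E(y)=J+\Omega$, and $\beta=1$ follows by continuity.
For $\beta>1$ the same integrals give the following values of $\mathcal E$ and its
bilinear form:
\begin{equation}\label{eq:cross}
\mathcal E(1)=\frac a{\beta(\beta-1)},\qquad
\mathcal E(y,1)=\frac{a\omega-2\beta}{\beta(\beta-1)} .
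\end{equation}
Hence $\min_\chi\mathcal E(y+\chi)=\mathcal E(y)-\mathcal E(y,1)^2/\mathcal E(1)=J$.
Finally, $a\omega/\beta=\sum_{k\ge1}(1+\beta)/(k(k+\beta))$ is strictly increasing
in $\beta$ and equals $2$ at $\beta=1$. So $a\omega>2\beta$ and $\Omega>0$ for
$\beta>1$.
\end{proof}

At $\beta=2$ and $\theta=0$ the information falls from $35/24$ to $34/24$. At
$\beta=9$ and $\theta=0$ the variance bound rises from $0.5808$ to $0.6350$.

\begin{remark}[the hidden location parameter]
Let $G\equiv0$ and $\beta>1$, and take the path \eqref{eq:path} with $s=\tau=0$,
$\chi>0$ and $\varepsilon=n^{-1/2}$. It loses a fraction of about $\chi n^{-1/2}$
of the units just after time zero. The expected number of right-censored
observations is ${\rm O}(n^{1-a/2})$, which tends to zero. Outside that initial
interval, however, the law of $Z$ is shifted to the left by $\alpha\chi n^{-1/2}$.
The score of the path is $-a\chi[1-(1-\lambda)U^{-\lambda}]$, a multiple of the
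weight function in \eqref{eq:alphan}.

Now let $T_n$ be asymptotically efficient when right censoring is known to be
absent. By Le Cam's third lemma, the limit law of $\sqrt n(T_n/\alpha-1)$ along
this path has mean $-\chi\,\mathcal E(y,1)/\mathcal E(y)$. By \eqref{eq:cross} this
bias is unbounded in $\chi$, although with probability tending to one the sample
contains no right-censored observation.
\end{remark}

\subsection{How much of the loss is due to the closed form?}

Put $\zeta=\pi^2/6$ and $\kappa=\kappa(a)=a^2\psi'(a)-a$. We have
$\psi'(a)=\int_0^\infty e^{-at}f(t)\,dt$ with the convex function
$f(t)=t/(1-e^{-t})$. Two integrations by parts give
$\kappa(a)=\frac12+\int_0^\infty e^{-at}f''(t)\,dt$. So $\kappa$ is decreasing and
convex, with $\kappa(1)=\zeta-1$ and $\kappa(2)=4\zeta-6$.

For $m\equiv1/(1+\theta)$, formulas \eqref{eq:I} and \eqref{eq:v} become
\begin{equation}\label{eq:KG}
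v_*=\inf_{\int g=1}\bigl\{a\theta\|g\|^2+\ip g{Bg}\bigr\},\qquad
v=a\theta+v_0,\qquad v_0=\ip1{B1}.
\end{equation}
Since $R^*1=-\log N/\Nb$, we have $\ip{D1}1=1-a\psi'(a)=-\lambda\kappa$. By
Lemma~\ref{lem:op}(c), $\|D1\|^2$ is the variance of
$\log w=\beta\log N+\log\Nb$. As $N$ has the Beta$(a,1)$ law, this variance is
$\zeta+1-(2a-1)\psi'(a)$. Therefore
\begin{equation}\label{eq:v0}
v_0=\zeta-1+\lambda\nu,\qquad\nu=(1-\kappa)\bigl(1-(1-\lambda)\kappa\bigr).
\end{equation}
By Theorem~\ref{th:threshold}, the gap $v-v_{\rm P}$ does not depend on $\theta$.

\begin{theorem}\label{th:share}
For all $\beta,\theta>0$, we have $v_{\rm P}<v_*<v$ and
\begin{equation}\label{eq:share}
v-v_*\le\frac{v_0-v_*(\beta,0)}{1+a\theta}\le\frac{v-v_{\rm P}}{1+a\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Write $g=1-f$ with $\int f=0$ in \eqref{eq:KG}. Since $\|f\|^2\ge\ip f{Bf}$,
\[
v-v_*=\sup_f\bigl\{2\ip{B1}f-\ip f{Bf}-a\theta\|f\|^2\bigr\}
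\le\sup_f\bigl\{2\ip{B1}f-(1+a\theta)\ip f{Bf}\bigr\}.
\]
Rescaling $f$ shows that the last supremum is
$(v_0-v_*(\beta,0))/(1+a\theta)$. The second inequality in \eqref{eq:share} holds
because $v_*(\beta,0)\ge v_{\rm P}(\beta,0)$.

For $\theta>0$ the infimum in \eqref{eq:KG} is attained at a unique $g$, which is
constant only if $B1$ is constant. Now $B1=q-R^*q$ with $q=D1+\beta\ip{D1}1$, and
$q(0+)=(1-\lambda)(1-\kappa)>0$. Hence $B1(u)\to-\infty$ as $u\downarrow0$. The
minimizer is therefore not constant, and $v_*<v$.

By \eqref{eq:dist}, $\ell^*=\phi_c$ with $c$ proportional to this minimizer. In
every parametric score the coefficient of $\xi(\delta-m)$ is constant, so $\ell^*$
is not a parametric score. Uniqueness of the projection gives $v_{\rm P}<v_*$.
\end{proof}

Table~\ref{tab:eff} applies \eqref{eq:share} to the designs of \citet{MBO26}. The
square roots of the columns $v_{\rm P}$ and $v$ agree with their tabulated values,
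the first of which they obtained by quadrature.

\begin{table}[ht]
\centering
\caption{The three variances in the five designs. The share is
$(v_*-v_{\rm P})/(v-v_{\rm P})$, the part of the gap that no estimator regular in
$\mathcal P$ can remove. Lower bounds are rounded down}\label{tab:eff}
\smallskip
\begin{tabular}{crrrcc}
\toprule
$(\beta,\theta)$&$v_{\rm P}$&$v_*\ge$&$v$&share $\ge$&$v_*/v\ge$\\
\midrule
$(0.5,0.5)$&1.5931&1.5987&1.6062&42\%&99.5\%\\
$(1,1)$&2.7644&2.7842&2.7942&66\%&99.6\%\\
$(2,1)$&3.6857&3.7303&3.7386&84\%&99.7\%\\
$(1,2)$&4.7644&4.7882&4.7942&80\%&99.8\%\\
$(4,2)$&10.6237&10.6953&10.6985&95\%&99.9\%\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A sharp efficiency bound}

Outside the range $\theta\ge0.25$ examined by \citet{MBO26}, the ratio
$v_{\rm P}/v$ can be noticeably smaller than their $96.2\%$. It is about $86.6\%$
at $\beta=9$, $\theta=0$. Relative to $v_*$ there is a universal bound, in the
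manner of \citet{HL56}.

\begin{theorem}\label{th:HL}
For all $\beta>0$ and $\theta\ge0$,
\[
\frac{v_*}v>\frac{36}{\pi^2(\pi^2-6)}=0.9426\ldots
\]
The constant is the limit of $v_*/v$ as $\theta\downarrow0$ and then
$\beta\to\infty$.
\end{theorem}

\begin{proof}
The constant equals $1/(\zeta(\zeta-1))$. Since $\Omega\le0$ for $\beta\le1$,
Theorem~\ref{th:threshold} gives $v_*(\beta,0)\ge1/J$ for every $\beta$. In
\eqref{eq:KG} we have $\|g\|\ge1$, so $v_*\ge a\theta+1/J$. As $v=a\theta+v_0$, it
suffices to prove that $Jv_0<\zeta(\zeta-1)$.

In terms of $\kappa$,
\[
J=\zeta-\lambda\Bigl[1-\frac{\kappa(2)}2-\frac{\kappa(2)-\kappa(a)}{a-2}\Bigr].
\]
By convexity the last fraction is at most $\kappa(1)-\kappa(2)$. Hence
\begin{equation}\label{eq:Jbar}
J\le\bar J:=\zeta-\lambda(\zeta-1)\le\zeta(1-\lambda/3).
\end{equation}
Next put $x=2\kappa-1$. The classical inequalities
\[
-\frac1{30a^5}<\psi'(a)-\frac1a-\frac1{2a^2}-\frac1{6a^3}<0
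\]
give $\lambda/3-\lambda^3/15<x<\lambda/3$. Therefore
\[
4\nu=1+\lambda-2x+(1-\lambda)x^2
<1+\frac\lambda3+\frac{\lambda^2}9+\frac{\lambda^3}{45}<\frac1{1-\lambda/3}.
\]
Thus $\bar J\nu<\zeta/4<0.412$, whereas $(\zeta-1)^2>0.415$. By \eqref{eq:v0},
\[
Jv_0\le\bar J(\zeta-1+\lambda\nu)
=\zeta(\zeta-1)-\lambda\bigl[(\zeta-1)^2-\bar J\nu\bigr]<\zeta(\zeta-1).
\]
For $\beta>1$, the ratio $v_*/v$ tends to $1/(Jv_0)$ as $\theta\downarrow0$.
Finally, $J\to\zeta$ and $v_0\to\zeta-1$ as $\beta\to\infty$.
\end{proof}

\section{Efficiency when the right-censoring condition fails}\label{sec:worst}

For general $G$, the variance \eqref{eq:v} contains the term
$\beta\int(m-M)^2/M^2$. It vanishes under \eqref{eq:model}, and the blockwise
estimator removes it. Since $v_*\le Q_m(1)/M^2$,
\[
\frac{v_*(m)}{v(m)}\le1-\frac{\beta\int(m-M)^2}{aM-\beta M^2}.
\]
Suppose that $G$ concentrates near a fixed end of follow-up, so that $K=N^\beta$
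also has mass there. In the limit $m=\ind_{(0,M)}$, and the right side equals
$1/(1+\beta(1-M))$. With the censoring proportions of the designs $(1,1)$ and
$(4,2)$, this is $2/3$ and $3/11$. The next theorem gives the order of the worst
case.

\begin{theorem}\label{th:worst}
For every $\beta>0$, with the infimum taken over continuous $G$,
\[
\frac3{20(1+\beta)}\le\inf_G\frac{v_*(m)}{v(m)}
\le\frac{\max(1,\beta^2)}{(1+\beta)^3-2\beta}<\frac1{1+\beta}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} By \eqref{eq:v} it suffices to show that $v_*(m)\ge3/(20M)$.
Taking $b\equiv1$ in \eqref{eq:dual} and using \eqref{eq:Jbar} gives
$I(m)\le I(1)\le J<5/3$. This settles the case $M\ge1/4$.

Let $M<1/4$ and $g=cm$. By Lemma~\ref{lem:op}(a),
\begin{equation}\label{eq:Qlow}
Q_m(c)\ge\int c^2m-\beta\int\Nb(Rg)^2 .
\end{equation}
Consider the kernel of $\beta R^*\Nb R$ at $x\le u$, and put $z=a\Nb(u)$. By
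\eqref{eq:prim} and $\Nb(x)\ge\Nb(u)$, it is at most
\[
\frac{z-1+u}{uz^2}=\frac1{4u}+\frac{1-(1-z/2)^2/u}{z^2}.
\]
Here $u=(1-z/a)^a\le e^{-z}$, and
\[
(1-z/2)^2e^z=\sum_{k\ge0}\frac{(k-1)(k-4)}{4\,k!}z^k\ge1-\frac{z^2}4-\frac{z^3}{12}.
\]
The second term in the kernel bound is therefore at most
$\min(z^{-2},\frac14+\frac z{12})\le\frac25$.

The function $\sigma(u)=\int_0^um$ satisfies $\sigma(u)\le u$ and carries $m\,du$
to Lebesgue measure on $(0,M)$. On that interval the kernel
$1/(4\max(\sigma_1,\sigma_2))+1/(4M)$ maps $\sigma^{-1/2}$ to itself, so its norm
is at most one by Schur's test. Consequently
\[
\iint\frac{|g(x)g(u)|}{4\max(x,u)}\,dx\,du\le\int c^2m-\frac1{4M}\Bigl(\int|g|\Bigr)^2 .
\]
Together with \eqref{eq:Qlow} this gives $v_*(m)\ge1/(4M)-2/5\ge3/(20M)$.

\emph{Upper bound.} Both $v$ and $v_*$ are continuous in $m$, and every positive
$m$ comes from a continuous $G$. We may therefore use
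$m=\ind_{(0,\varepsilon)}$. For $0\le p<1/2$ take
$c=(u/\varepsilon)^{-p}\ind_{(0,\varepsilon)}$. As $\varepsilon\downarrow0$,
uniformly in $0<x<1/\varepsilon$,
\[
Rc(\varepsilon x)=(1+{\rm o}(1))\frac\lambda{1-p}\min(x^{-p},x^{-1}).
\]
In particular $\ip{Dc}1={\rm O}(\varepsilon|\log\varepsilon|)$, and
\[
\varepsilon\,\frac{Q_m(c)}{(\int cm)^2}\longrightarrow
\lambda^2+\frac{(1-p-\lambda)^2}{1-2p}.
\]
Letting $p\uparrow\min(\lambda,1-\lambda)$ shows that
$\limsup\varepsilon v_*(m)\le\max(\lambda,1-\lambda)^2$. Taking $p=0$ and using
\eqref{eq:v} shows that $\varepsilon v(m)\to\lambda^2+(1-\lambda)^2+\beta$. The
ratio of these two limits is $\max(1,\beta^2)/(a^3-2\beta)$. The last inequality of
the theorem follows by expanding $a^3$.
\end{proof}

\section{Discussion}\label{sec:disc}

\textbf{The benchmark.} The parametric bound is the right standard for an
investigator who trusts both assumptions in \eqref{eq:model}. One who wants
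protection against an arbitrary $G$ cannot do better than $v_*$. In four of the
five designs of Table~\ref{tab:eff}, at least two thirds of the gap previously
attributed to the closed form is the cost of that protection.

\textbf{The depth of left censoring.} \citet{MBO26} showed that the limit law of
$\alpha_n$ needs no restriction such as $\beta<1$. The value $\beta=1$
nevertheless matters for the information bound. Once more than half of the units
are left-censored, the mere possibility of right censoring lowers the attainable
precision.

\textbf{Choice of estimator.} Under \eqref{eq:model}, replacing $\alpha_n$ by
$\widehat\alpha_n$ reduces the asymptotic variance by less than $5.8\%$. When the
censoring hazard varies strongly the gain can be large. Already at $\beta=1$, the
ratio of the two variances can be made to exceed any number below $6$.

\textbf{Limitations and extensions.} All results carry over to
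$1-F=\exp\{-\Lambda_0/\alpha\}$ with a known, continuous and strictly increasing
cumulative baseline hazard $\Lambda_0$, by applying them to $\Lambda_0(Z)$ as in
\citet{MBO26}. The entry condition $K=N^\beta$ is assumed throughout. The results
are first-order asymptotic, and we have run no simulations. The exponent $1/9$ in
Theorem~\ref{th:eff} is only a sufficient condition, and we give no finite-sample
rule for choosing $r$. Theorem~\ref{th:worst} determines the order of the worst
efficiency but not its exact constant.

\section{Conclusion}\label{sec:concl}

We have determined the information about an exponential scale that remains under
informative left censorship when the right-censoring law is unknown, and have
attained the bound with an explicit estimator. Under the two-sided informative
model the loss of information is positive whenever right censoring is present,
and it survives the disappearance of right censoring exactly when $\beta>1$.
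Against this bound the closed-form estimator is more than $94.26\%$ efficient on
the whole parametric model, while for general right censoring its worst
efficiency has order $1/(1+\beta)$.

\end{document}
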